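\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{p_\star}

\title{The Critical Exponent of Power Mean Backups\\ in Monte-Carlo Tree Search with Rare Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-UCT backs up values in Monte-Carlo Tree Search (MCTS) with a power mean of order $p$, which ranges from the average to the maximum. Experiments favor intermediate orders, but the best known convergence rates are the same for every finite $p$. We show that there is exactly one best order when rewards are binary and rare, and the tree is too large for its leaves to be resampled. For the exploration bonus $Ct^a/k^b$, where $t$ and $k$ count the visits to parent and child, it is $\ps=1/(b-a)$. On deterministic trees of any fixed decision depth, we determine the worst-case number of simulations up to constant factors, for every $p$, every $C$ and every success probability $\mu\le1/2$. It is $\Theta(1/\mu)$ at $\ps$. Every other order loses a power of $1/\mu$, and tuning $C$ cannot repair this when $\mu$ is unknown. For the original logarithmic bonus the critical order is $2$. With two binary decisions the cost is $\Theta(\mu^{-2/p}\log(1/\mu))$ for $p\le2$, and it is doubly exponential in $\mu^{-(1-2/p)}$ for $p>2$. Finally, the quadratic mean with an AlphaZero-type bonus attains the minimax simple regret $\Theta(\sqrt{\mu/n})$ after $n$ simulations, without knowing $\mu$.
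\end{abstract}

\section{Introduction}
Monte-Carlo Tree Search (MCTS) selects actions by adding an exploration bonus to a value estimate, and it computes that estimate with a backup operator \cite{coulom,kocsis}. Dam et al.~\cite{dam20} proposed the power mean of order $p$ as the operator, and called the resulting algorithm Power-UCT. Their motivation was to balance the negative bias of the average against the positive bias of the maximum. They chose $p$ by trial, arriving at $p=2.2$ on \emph{FrozenLake}, a task with rare binary rewards. Later analyses prove the rate $O(n^{-1/2})$ for every finite $p$, including $p=1$ \cite{dam24,tran}, so they give no reason to prefer one order to another.

In this paper, we ask how the cost of Power-UCT grows as rewards become rare, and which $p$ makes it grow most slowly. The answer comes from a comparison of two scales. A single success among $k$ simulations gives a subtree the value $k^{-1/p}$. When parent and child have comparable counts, the bonus $Ct^a/k^b$ has order $k^{-(b-a)}$. If the value is much smaller than the bonus, the search ignores its first successes. If it is much larger, the first success draws the search away from alternatives that have hardly been tested. The two scales agree at $p=1/(b-a)$.

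We prove that this comparison gives the optimal order, and we compute the price of missing it. Table~\ref{tab} shows the smallest case. Our contributions are the following.
\begin{enumerate}
\item For polynomial bonuses, we find the worst-case cost up to constant factors for all $p$ and $C$, at every fixed depth. We deduce that tuning $C$ is no substitute for choosing $p$.
\item For the logarithmic bonus of \cite{dam20}, we prove a phase transition at $p=2$.
\item At the critical order, we prove an error bound that shrinks with the optimal value and involves no gaps. For the quadratic mean it is minimax optimal.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Bonus & $\ps$ & Cost at $p=1$ & Cost at $p=\ps$ & Cost at $p=2\ps$\\
\midrule
$C\sqrt{(\log t)/k}$ & $2$ & $\mu^{-2}\log(1/\mu)$ & $\mu^{-1}\log(1/\mu)$ & $\exp\exp\Theta(\mu^{-1/2})$\\
$C\sqrt t/k$ & $2$ & $\mu^{-2}$ & $\mu^{-1}$ & $\mu^{-5/2}$\\
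$Ct^{1/4}/k^{1/2}$ & $4$ & $\mu^{-4}$ & $\mu^{-1}$ & $\mu^{-5/2}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the worst-case number of simulations with two binary decisions, for fixed $C$, as the optimal success probability $\mu$ tends to $0$.}
\label{tab}
\end{table}

Section~2 reviews earlier work, and Section~3 recalls the algorithm. Section~4 sets up the model, and Section~5 states the results. The Appendix contains their proofs.

\section{Related Work}
Rivest~\cite{rivest} used generalized means to approximate minimax in game trees. Dam et al.~\cite{dam20} brought them to UCT. Their convergence proof inherits a gap in the analysis of UCT \cite{shah,dam24}, and we use none of their theorems. Shah et al.~\cite{shah} obtained the rate $O(n^{-1/2})$ for average backups with a polynomial bonus. Dam, Maillard and Kaufmann~\cite{dam24} extended it to power means in stochastic problems, and there are further extensions to continuous spaces \cite{dam25} and graphs \cite{tran}. These works fix the instance and let the budget grow. To our knowledge, no earlier theorem identifies an intermediate order as optimal.

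Coquelin and Munos~\cite{coquelin}, with corrections by Orseau and Munos~\cite{orseau}, showed that a chain of tempting exits makes UCT and its polynomial variants very slow as the depth grows. Our Theorem~\ref{th:starve} borrows their chain and their recursion on visit counts. In our setting the depth is fixed and the payoffs are random, and the chain becomes a trap because $p$ exceeds $\ps$.

The square root is the classical variance-stabilizing transform for rare counts \cite{anscombe}. In a bandit, the index that we obtain from $p=2$ and the logarithmic bonus is close to the Hellinger indices of \cite{liu,yang}. Its good behavior for a single decision is therefore expected. Another way to adapt to small rewards is to put an empirical variance in the bonus \cite{ucbv}, which Weichart~\cite{weichart} develops and tests for AlphaZero-type search. What we add is the link to the backup operator, matching upper and lower bounds in trees, and the dependence of the best order on the bonus.

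\section{Background}
\subsection{Monte-Carlo Tree Search}
As in \cite[Theorem~7]{dam20}, each simulation descends a tree from the root and receives a random payoff at a leaf. The counts and values along its path are then updated. A single agent maximizes the expected payoff. After $n$ simulations, the search recommends the child $\hat\jmath_n$ of the root with the largest value. Untried children have value $0$, and all ties are broken by a fixed order.

\subsection{Exploration Bonuses}
A node first tries each child once. After that, a node with $t$ visits selects the child $j$ that maximizes the \emph{index}
\[
V_j+C\,g(t)/n_j^{\,b},
\]
where $V_j$ and $n_j$ are the value and count of $j$, and $C>0$. We consider two families.
\begin{itemize}
\item[--] \textbf{Polynomial:} $g(t)=t^a$ with $0<a<b\le1$. We put $\theta=a/b$ and $\ps=1/(b-a)\in(1,\infty)$. The pair $(a,b)=(\frac14,\frac12)$ is used in \cite{shah,dam24,tran}. The pair $(\frac12,1)$ gives the bonus of AlphaZero \cite{silver} with a uniform prior and with $n_j$ in place of $1+n_j$.
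\item[--] \textbf{Logarithmic:} $g(t)=\sqrt{\log t}$ and $b=\frac12$, as in \cite{kocsis,dam20}. We put $\ps=2$.
\end{itemize}

\subsection{Power Mean}
The value of a leaf is its average payoff. For $1\le p<\infty$, an internal node with $t$ visits has the value
\begin{equation}\label{eq:backup}
V=\Big(\sum_j\frac{n_j}{t}\,V_j^p\Big)^{1/p}.
\end{equation}
For $p=\infty$, it has the largest value among its children.

\section{Power Mean Backup with Rare Rewards}
When the tree is much larger than the budget, the nested means in \eqref{eq:backup} collapse.

\begin{lemma}\label{lem:collapse}
Suppose that payoffs lie in $\{0,1\}$ and that no leaf has been visited twice. Then a node with $k\ge1$ visits, of which $S$ were successes, has value $(S/k)^{1/p}$.
\end{lemma}
\begin{proof}
At a visited leaf, $kV^p=S$. By \eqref{eq:backup}, both sides are additive over children.
\end{proof}

We study trees in which a bounded number of decisions determine the success probability, while the remaining moves only enlarge the tree.

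\begin{definition}\label{def:tree}
A $(K,D)$-tree is a rooted tree of height between $1$ and $D$. Its internal nodes, called \emph{decision nodes}, have between $2$ and $K$ children. Its terminal nodes are called \emph{regions}. Each visit to a region $\ell$ returns an independent Bernoulli payoff with mean $\mu_\ell$. Every node carries the value $(S/k)^{1/p}$ of Lemma~\ref{lem:collapse}. The optimal value $\mu_v$ of a node $v$ is the largest $\mu_\ell$ below it, and $\mu$ denotes the optimal value of the root.
\end{definition}

For any budget $n$, this is exactly Power-UCT on an ordinary finite tree with the same optimal values. To see this, replace each region $\ell$ by a complete binary tree of height $n$ whose leaves pay Bernoulli$(\mu_\ell)$. Untried children have priority, so a node with $k\ge2$ visits passes at most $k-1$ of them to each child. Hence no leaf is reached twice, and Lemma~\ref{lem:collapse} applies. A single node with $n$ leaves works as well.

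The model also matches the appendix of \cite{dam20}, where an arm is evaluated by the power mean of its payoffs. For $p>1$ it differs from the model of \cite{dam24,tran}, where repeated rollouts from a leaf are averaged arithmetically.

\begin{definition}
After $n$ simulations, the \emph{action error} is $\E[\mu-\mu_{\hat\jmath_n}]$, and the \emph{value error} is $\E|V_{\rm root}^p-\mu|$. Fix one of the two, and fix a tolerance $\eta>0$. The \emph{cost} $T(\mu)$ is the least $n_0$ such that the error is at most $\eta\mu$ for all $n\ge n_0$, on all $(K,D)$-trees with optimal value $\mu$.
\end{definition}

All our theorems on $T$ hold for either error.

The maximum backup can be dismissed at once. Take a root with two regions of means $\mu$ and $\mu/2$. Since $g(t)\to\infty$, both are visited infinitely often, so both eventually have value $1$. For one of the two orderings, the action error tends to $\mu/2$. From now on, $p$ is finite.

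\section{Theoretical Analysis}
The main results are Theorems~\ref{th:poly}, \ref{th:log} and~\ref{th:rate}. We prepare for them with three lemmas. Theorem~\ref{th:upper} then bounds the cost from above, while Theorems~\ref{th:dither} and~\ref{th:starve} bound it from below when the backup is too cautious and too greedy, respectively.

\paragraph{Conventions.}
We assume $K,D\ge2$, $0<\mu\le\frac12$ and $0<\eta\le\eta_0$. The constant $\eta_0>0$ depends only on $b$, and we make no attempt to optimize it. The letters $A$ and $c$ denote large and small positive constants, which may change from line to line. They, and the constants implicit in $\asymp$, depend only on $K,D,p,a,b,\eta$. For the logarithmic bonus they may also depend on $C$, and $\mu$ is assumed small enough in terms of all these parameters.

Give each region its own sequence of payoffs in advance. Selection at a node depends only on the history of its subtree. Thus the total payoff $S_v(k)$ of the first $k$ visits to $v$ is defined for all $k$, and it depends only on the randomness in that subtree. Each increment of $S_v$ has conditional mean at most $\mu_v$. We write
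\[
x_v(k)=\frac{S_v(k)}{\mu k},\qquad
R_v(n)=\max_{0\le k\le n}\big(\mu_vk-S_v(k)\big),\qquad
\varphi(t)=\big(Cg(t)\mu^{-1/p}\big)^{1/b}.
\]
After division by $\mu^{1/p}$, the index of child $j$ becomes
\begin{equation}\label{eq:index}
x_j(n_j)^{1/p}+\big(\varphi(t)/n_j\big)^b .
\end{equation}
Roughly, $\varphi(t)$ is the number of visits that an inferior child receives. We use two further quantities, $m$ and $\nu$:
\[
\begin{array}{lllll}
\text{polynomial:}& m=(C\mu^{-1/p})^{\ps},& \varphi(t)=m(t/m)^\theta,& \varphi^{-1}(L)=m(L/m)^{1/\theta},& \nu=m;\\[3pt]
\text{logarithmic:}& m=C^2\mu^{-2/p},& \varphi(t)=m\log t,& \varphi^{-1}(L)=e^{L/m},& \nu=m\log m.
\end{array}
\]
In both cases, $\nu$ is the scale at which $\varphi(t)/t$ passes from large to small.

The first lemma is a standard line-crossing inequality.

\begin{lemma}\label{lem:conc}
Let $S(k)$ be the partial sums of an adapted sequence in $[0,1]$, and let $0<\eps\le1$ and $y>0$. If the conditional means are at most $q$, then
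$\Pr(\exists k:S(k)\ge(1+\eps)qk+y)\le e^{-\eps y}$.
If they equal $q$, then also
$\Pr(\exists k:S(k)\le(1-\eps)qk-y)\le e^{-\eps y}$.
\end{lemma}

The next two lemmas hold on every sample path. The first limits how unevenly a node can distribute its visits.

\begin{lemma}\label{lem:balance}
If a child $j$ with $k\ge2$ visits and $x_j(k)\le2$ is selected, then the count $k'$ of each sibling satisfies $(k')^{-b}\le k^{-b}+2\varphi(k)^{-b}$. In particular, $k'\ge3^{-1/b}\min\{k,\varphi(k)\}$.
\end{lemma}

The second bounds the shortfall of a node in terms of one optimal child. It requires nothing of the other children.

\begin{lemma}\label{lem:prop}
Let $v$ be a decision node with a child $*$ such that $\mu_v=\mu_*=\mu$. Put
\[
w_v(t)=\max_{1\le k\le t}\Big[1-x_*(k)^{1/p}-\big(\varphi(t)/k\big)^b\Big]_+ .
\]
Then, for all $n\ge1$,
\[
R_v(n)/\mu\le K+Kp\,\varphi(n)^bn^{1-b}+Kp\max_{1\le t\le n}t\,w_v(t).
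\]
\end{lemma}

Applying Lemma~\ref{lem:prop} along an optimal path gives the upper bound.

\begin{theorem}[Upper Bound]\label{th:upper}
There is a constant $A$ such that $T(\mu)\le L_D$, where $L_0=A/\mu$ and
$L_h=A\big(L_{h-1}+\nu+\varphi^{-1}(L_{h-1})\big)$.
\end{theorem}

Before time $\nu$, the search is nearly uniform. It therefore ranks subtrees by their average quality instead of their best.

\begin{theorem}[Lower Bound for Cautious Backups]\label{th:dither}
$T(\mu)\ge c\max\{1/\mu,\nu\}$.
\end{theorem}

If $\varphi$ is small, the search commits before the best region has received the $1/\mu$ visits that it needs. The delay compounds at each level.

\begin{theorem}[Lower Bound for Greedy Backups]\label{th:starve}
There are constants $c$ and $A$ with the following property. Let $\Lambda_0=1/\mu$ and $\Lambda_h=\varphi^{-1}(c\Lambda_{h-1})$. If $\Lambda_1\ge A/\mu$, then $T(\mu)\ge\Lambda_D$.
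\end{theorem}

For polynomial bonuses these bounds match, uniformly in $\mu$ and $C$.

\begin{theorem}[Critical Exponent]\label{th:poly}
For a polynomial bonus, let $\rho=C^{\ps}\mu^{1-\ps/p}$ and $\kappa=(b/a)^D-1$. Then
\[
T(\mu)\asymp\frac1\mu\,\max\{\rho,\rho^{-\kappa}\}.
\]
In particular, for fixed $C$ the cost has order $\mu^{-\ps/p}$ if $p\le\ps$, and order $\mu^{-1-\kappa(1-\ps/p)}$ if $p\ge\ps$. It has order $1/\mu$ if and only if $p=\ps$.
\end{theorem}

The two mistakes have different prices. The exponent below $\ps$ is independent of the depth, whereas the exponent above $\ps$ grows exponentially with it.

If $\mu$ is known, any finite $p$ can be used, by choosing $C$ so that $\rho=1$. However, $\mu$ is the quantity that the search is estimating, and it changes from state to state. A single $C$ that must serve a range of values is much less effective.

\begin{corollary}\label{cor}
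For a polynomial bonus and $0<\mu_0\le\frac12$,
\[
\inf_{C>0}\ \sup_{\mu_0\le\mu\le1/2}\mu\,T(\mu)\ \asymp\ \mu_0^{-|1-\ps/p|\,(1-\theta^D)}.
\]
\end{corollary}

We turn to the original bonus of Power-UCT. Write $\exp^{(h)}$ for the $h$-fold exponential, with $\exp^{(0)}$ the identity.

\begin{theorem}[Phase Transition at $p=2$]\label{th:log}
For the logarithmic bonus, the following hold.
\begin{enumerate}
\item[(i)] If $1\le p\le2$ and $K=D=2$, then $T(\mu)\asymp\mu^{-2/p}\log(1/\mu)$.
\item[(ii)] If $1\le p\le2$, then $T(\mu)\le\exp^{(D-2)}(\mu^{-A})$.
\item[(iii)] If $p>2$, then $\exp^{(D)}\big(c\mu^{-(1-2/p)}\big)\le T(\mu)\le\exp^{(D)}\big(A\mu^{-(1-2/p)}\big)$.
\end{enumerate}
\end{theorem}

Thus $p=2$ is the unique best order for two binary decisions. At every depth $D\ge2$, passing it costs at least two further exponentials.

Our last result gives the rate of convergence at the critical order, and it allows stochastic transitions. A \emph{chance node} $v$ has at most $K$ children. It passes each visit independently to child $j$ with probability $P_j$, and its optimal value is $\mu_v=\sum_jP_j\mu_j$. Decision nodes have $\mu_v=\max_j\mu_j$, and the root is a decision node. We apply \eqref{eq:backup} at chance nodes too, so that all values are still $(S/k)^{1/p}$.

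This is a change from \cite{dam20}, where chance outcomes are averaged arithmetically. The change is necessary in our model. With arithmetic averaging, a fair lottery between regions of means $2\mu$ and $0$ has limiting value $(2^{1-p}\mu)^{1/p}$. It then loses to any region with mean in $(2^{1-p}\mu,\mu)$.

\begin{theorem}[Rate at the Critical Exponent]\label{th:rate}
Take a polynomial bonus with $\ps\ge2$, and let $p=\ps$. Let $\tilde\jmath_n$ be the most visited child of the root. There is a constant $A=A(K,D,a,b,C)$ such that, on every $(K,D)$-tree with chance nodes, for all $0<\mu\le1$ and $n\ge1$,
\[
\E|V_{\rm root}^p-\mu|+\E[\mu-\mu_{\tilde\jmath_n}]\le A\,\mu\,(\mu n)^{-1/p}.
\]
For the bonus $C\sqrt t/k$ and $p=2$, the bound is $A\sqrt{\mu/n}$. Conversely, let $1/n\le\mu\le\frac12$. Then every algorithm has action error at least $\frac1{8e}\sqrt{\mu/n}$ on some tree with two regions and optimal value $\mu$.
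\end{theorem}

By Theorem~\ref{th:poly}, no other order satisfies a bound of the form $A\mu(\mu n)^{-\gamma}$, $\gamma>0$, on the value error with the same bonus. The proof of the upper bound in Theorem~\ref{th:rate} uses only that the increments of $S_v$ lie in $[0,1]$. It therefore covers arbitrary payoffs $X\in[0,1]$, provided that $X^{1/p}$ is backed up.

\section{Conclusion}
With rare binary rewards in a large tree, the order of the power mean sets the scale on which successes compete with the exploration bonus. The best order is the one that matches the two scales. It is $2$ for the AlphaZero-type bonus and $4$ for the bonus $Ct^{1/4}/k^{1/2}$, and the logarithmic bonus has its transition at $2$.

Our bounds are for the worst case at fixed $K$ and $D$, and their constants grow quickly with $D$. The value $2.2$ found on \emph{FrozenLake} \cite{dam20} is close to our threshold, but the theorems do not cover that experiment, which averages at chance nodes. Nor do they cover the experiments of \cite{dam24}, which average at the leaves and favor $p=2$. It remains open how arithmetic chance nodes inside a region shift the critical order, and what happens at budgets where leaves begin to be resampled.

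\appendix
\section{Appendix}
We use three elementary facts. First, for $x\ge0$,
\begin{equation}\label{eq:elem}
1-x\le p(1-x^{1/p})\qquad\text{and}\qquad 1-x^{1/p}\le(1-x)_+ .
\end{equation}
Second, since $\E S_{\rm root}(n)\le\mu n$,
\begin{equation}\label{eq:onesided}
\E|V_{\rm root}^p-\mu|\le2\,\E\big(\mu-S_{\rm root}(n)/n\big)_+ .
\end{equation}
Third, $(1-\mu)^k\ge4^{-\mu k}$ for $\mu\le\frac12$. When we say that a child is selected with $k$ visits, $k$ is its count just before the selection.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:conc}}]
For $Y\in[0,1]$, convexity gives $\E e^{\pm\eps Y}\le\exp((e^{\pm\eps}-1)\E Y)$, and $e^{\pm\eps}-1\le\pm\eps+\eps^2$. Under the respective hypotheses, $\exp(\eps[S(k)-(1+\eps)qk])$ and $\exp(\eps[(1-\eps)qk-S(k)])$ are therefore nonnegative supermartingales starting at $1$. Apply Ville's maximal inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:balance}}]
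All siblings have been tried, and the parent has $t\ge k$ visits. Comparing the indices \eqref{eq:index} gives $(\varphi(t)/k')^b\le2+(\varphi(t)/k)^b$. Divide by $\varphi(t)^b$ and use $\varphi(t)\ge\varphi(k)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:prop}}]
Fix $N\le n$, and let $n_j$ be the count of child $j$ after $N$ visits to $v$. If $n_j\le1$, then $n_j-S_j(n_j)/\mu\le1$. Otherwise, $j$ was last selected with $k=n_j-1\ge1$ visits, when $v$ had $t\in[k,n]$ visits. At that time every child had been tried, and the index of $*$ was at least $1-w_v(t)$. By \eqref{eq:elem},
\[
1-x_j(k)\le p\big(1-x_j(k)^{1/p}\big)\le p\big(\varphi(t)/k\big)^b+p\,w_v(t).
\]
Since payoffs are nonnegative and $b\le1$,
\[
n_j-S_j(n_j)/\mu\le1+k\big(1-x_j(k)\big)\le1+p\,\varphi(n)^bn^{1-b}+p\,t\,w_v(t).
\]
Sum over $j$ and maximize over $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
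Put $\eps_h=(2Kp)^h\eps$, and choose $\eps$ so that $6\eps_D=\eta$. Let $v_0$ be an optimal region, and let $v_0,v_1,\dots,v_d$ be the path from it to the root, so that $1\le d\le D$. Set $\lambda_0=(\eps\mu)^{-1}\log((K+1)/\eps)$. Let $G$ be the event that, for all $k$ and all children $j$ of the root,
\begin{equation}\label{eq:good}
S_{v_0}(k)\ge\mu k-\mu(\eps k+\lambda_0),\qquad S_j(k)\le\mu_jk+\mu(\eps k+\lambda_0).
\end{equation}
By Lemma~\ref{lem:conc}, $\Pr(G)\ge1-\eps$.

\emph{Induction along the path.} The formulas for $\varphi$ give a constant $A_1$ such that $\varphi(n)^bn^{1-b}\le\eps n$ for $n\ge A_1\nu$. Define $\lambda_h=K+A_1\nu+Kp\,\varphi^{-1}(\lambda_{h-1})$. We claim that on $G$,
\begin{equation}\label{eq:envelope}
R_{v_h}(n)\le\mu(\eps_hn+\lambda_h)\qquad\text{for all }n.
\end{equation}
This holds for $h=0$. Suppose that it holds for $h-1$. By \eqref{eq:elem} and $b\le1$,
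\[
1-x_{v_{h-1}}(k)^{1/p}\le\eps_{h-1}+\min\{1,\lambda_{h-1}/k\}\le\eps_{h-1}+(\lambda_{h-1}/k)^b .
\]
Hence
\begin{equation}\label{eq:wsmall}
w_{v_h}(t)\le\eps_{h-1}\qquad\text{whenever }\varphi(t)\ge\lambda_{h-1}.
\end{equation}
As $w_{v_h}\le1$ always, $\max_{t\le n}t\,w_{v_h}(t)\le\eps_{h-1}n+\varphi^{-1}(\lambda_{h-1})$. Lemma~\ref{lem:prop} now gives \eqref{eq:envelope} for $n\ge A_1\nu$. For smaller $n$, use $R_{v_h}(n)\le\mu n$.

\emph{The two errors.} Let $\lambda'=3^{1/b}\lambda_0/\eps$, and suppose that
\begin{equation}\label{eq:nlarge}
n\ge\max\big\{\lambda_d/\eps,\ 2K\lambda',\ 2K\varphi^{-1}(\lambda')\big\}.
\end{equation}
On $G$ we have $x_{\rm root}(n)\ge1-2\eps_D$. By \eqref{eq:onesided}, the value error is at most $2\mu(2\eps_D+\eps)\le\eta\mu$.

The most visited child $j$ of the root was last selected with $k\ge n/(2K)$ visits. On $G$, \eqref{eq:good} gives $x_j(k)\le1+2\eps\le2$. By Lemma~\ref{lem:balance}, every child $i$ of the root then has $n_i\ge\lambda_0/\eps$ visits, so $x_i(n_i)\le\mu_i/\mu+2\eps$. The recommended child has the largest $x_i(n_i)$, which is at least $x_{\rm root}(n)$. The action error is therefore at most $\mu(2\eps_D+3\eps)\le\eta\mu$.

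Finally, take $A$ large in the definition of $L_h$. Then $L_0\ge\lambda'$, and by induction $L_h\ge\lambda_h/\eps+1$. Also $L_1\ge2K\max\{\lambda',\varphi^{-1}(\lambda')\}+1$. Since $L_h$ increases with $h$, every $n\ge\lfloor L_D\rfloor$ satisfies \eqref{eq:nlarge}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:dither}}]
We may assume $\eta_0<1/16$. First take a root with two regions, of means $\mu$ and $0$, and let $n=\lceil1/\mu\rceil$. Order the regions so that a run without successes recommends the wrong one. Such a run has probability at least $(1-\mu)^n\ge1/16$. Both errors are at least $\mu/16$, so $T(\mu)>1/\mu$.

Next let the root have two children: a region $\ell$ of mean $3\mu/4$, and a decision node $v$. The children of $v$ are a region $*$ of mean $\mu$ and a region of mean $0$. Apply Lemma~\ref{lem:conc} with $\eps=0.005$ and $y=\eps\mu k_0$. For a suitable $k_0=\lceil A/\mu\rceil\ge10$, with probability at least $\frac12$,
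\[
|x_*(k)-1|\le0.01\quad\text{and}\quad|x_\ell(k)-0.75|\le0.01\qquad\text{for all }k\ge k_0 .
\]
We work on this event.

Choose $B$ with $(1+2B^{-b})^{-1/b}\ge0.9$, and let $n=\lfloor c\nu\rfloor$. If $n<12k_0$, then $\nu\le A/\mu$, and the first bound suffices. Otherwise, the formulas for $\varphi$ give $\varphi(n)\ge Bn$, provided that $c$ is small enough. Since $\varphi(k)/k$ decreases for $k\ge3$, we have $\varphi(k)\ge Bk$ on $[k_0,n]$. By Lemma~\ref{lem:balance}, whenever a child with $k\in[k_0,n]$ visits and $x\le2$ is selected, its sibling has at least $0.9k$ visits.

Suppose that $v$ has $k\in[2k_0,n]$ visits, of which $k_*$ went to $*$. If $k_*\le k_0$, then $S_v(k)\le S_*(k_0)\le1.01\mu k_0$. If $k_*>k_0$, then the other region has at least $0.9(k_*-1)\ge0.8k_*$ visits, so $x_v(k)\le1.01/1.8$. In both cases $x_v(k)<0.6$.

After $n$ simulations, the more visited child of the root was last selected with at least $3k_0$ visits and with $x\le1$. Hence both children have at least $2k_0$ visits. It follows that $\ell$ is recommended and that $x_{\rm root}(n)\le0.76$. Both errors are at least $0.12\mu$, so $T(\mu)>n$.
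\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:starve}}]
Let $v_0$ be a region of mean $\mu$. For $1\le h\le D$, let the decision node $v_h$ have two children: $v_{h-1}$, and a region $\ell_h$ of mean $r_h\mu$, where $r_h=\frac12-2^{-h-1}$. The root is $v_D$. Put
\[
\delta_h=2^{-h-4},\qquad k_h=\lceil2^{10}8^h/\mu\rceil,\qquad M=\lceil24^{1/b}k_2\rceil,\qquad c=(5\delta_D/p)^{1/b}.
\]
Let $E$ be the event that the first $M$ payoffs of $v_0$ are zero and that
\begin{equation}\label{eq:accurate}
\tfrac12-9\delta_h\le x_{\ell_h}(k)\le\tfrac12-7\delta_h\qquad\text{for all }h\text{ and all }k\ge k_h .
\end{equation}
Note that $r_h=\frac12-8\delta_h$. By Lemma~\ref{lem:conc} with $\eps=\delta_h/2$ and $y=\eps\mu k_h$, \eqref{eq:accurate} fails with probability at most $2\sum_{h\ge1}e^{-2^h}<\frac12$. By independence, $\Pr(E)\ge\frac12\,4^{-\mu M}$. The product $\mu M$ is bounded in terms of $b$ alone. We may thus choose $\eta_0$, depending only on $b$, with $\eta_0<\Pr(E)/2$. We work on $E$.

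\emph{The best region is starved.} Let $\tau$ be the number of simulations that precede the $(M+1)$-st visit to $v_0$. We show that $\tau\ge\Lambda_D$, and may assume that $\tau$ is finite. Let $N_h$ be the count of $v_h$ after $\tau$ simulations, so that $M=N_0\le N_1\le\dots\le N_D=\tau$. The next simulation selects $v_{h-1}$ at every $v_h$. Call $\ell_h$ \emph{settled} if it has at least $k_h$ visits at this time.

Suppose that $\ell_1,\dots,\ell_h$ are settled. The quantity $x_{v_{h-1}}$ is a weighted average of $0$ and of the $x_{\ell_i}$ with $i<h$. Hence
\[
x_{v_{h-1}}\le\tfrac12-14\delta_h\le x_{\ell_h}-5\delta_h,\qquad\text{and}\qquad x_{v_h}\le\tfrac12 .
\]
The function $x^{1/p}$ has slope at least $1/p$ on $(0,1]$. Since $v_{h-1}$ is selected, its bonus in \eqref{eq:index} is at least $5\delta_h/p$. Therefore
\begin{equation}\label{eq:chain}
\varphi(N_h)\ge cN_{h-1}.
\end{equation}

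We now check, in order of $h$, that every $\ell_h$ is settled.
\begin{itemize}
\item[--] The region $v_0$ is selected with value $0$, so $\ell_1$ has at least $M\ge k_1$ visits. Thus \eqref{eq:chain} gives $N_1\ge\Lambda_1$. Moreover, $(\varphi(N_1)/M)^b\ge x_{\ell_1}^{1/p}\ge\frac18$.
\item[--] By Lemma~\ref{lem:balance}, $\ell_2$ has at least $3^{-1/b}\min\{N_1,\varphi(N_1)\}\ge24^{-1/b}M\ge k_2$ visits. Thus \eqref{eq:chain} gives $\varphi(N_2)\ge c\Lambda_1$.
\item[--] For $h\ge3$, Lemma~\ref{lem:balance} and $N_{h-1}\ge N_2$ show that $\ell_h$ has at least $3^{-1/b}c\Lambda_1$ visits. This is at least $k_D$ when $\Lambda_1\ge A/\mu$ with $A$ large.
\end{itemize}
Hence \eqref{eq:chain} holds for all $h$, and $\tau=N_D\ge\Lambda_D$.

\emph{The output is wrong.} Let $n=\lceil\Lambda_D\rceil\le\tau$. During the first $n$ simulations, $v_0$ has no success. By \eqref{eq:accurate} and monotonicity, $S_{\ell_h}(k)\le\mu[(\frac12-7\delta_h)k+k_h]$ for every $k$. Put $k'=Dk_D/\delta_D$. Whenever $v_{D-1}$ has at least $k'$ visits during this period,
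\[
x_{v_{D-1}}\le\tfrac12-14\delta_D+Dk_D/k'=\tfrac12-13\delta_D .
\]
Since $\Lambda_1\ge\Lambda_0$, the sequence $\Lambda_h$ is nondecreasing. As $D\ge2$, this gives $n\ge\Lambda_1$ and $\varphi(n)\ge c\Lambda_1$. For both bonuses, $\varphi(n/4)\ge\varphi(n)/4$ when $n\ge16$.

For $A$ large, the more visited child of the root was last selected with at least $n/4\ge k'$ visits, and hence with $x\le1$. By Lemma~\ref{lem:balance}, both children have at least $3^{-1/b}c\Lambda_1/4\ge k'$ visits. Therefore $x_{v_{D-1}}<x_{\ell_D}\le\frac12$, and $\ell_D$ is recommended. Both errors are at least $\mu\Pr(E)/2>\eta\mu$, so $T(\mu)>n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:poly}}]
Note that $\rho=\mu m$, and let $z=\max\{1,1/\rho\}$. In Theorem~\ref{th:upper}, $L_0\le Amz$ and $\nu=m$. From $\varphi^{-1}(L)=m(L/m)^{1/\theta}$, induction gives $L_h\le Amz^{\theta^{-h}}$. Since
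$mz^{\theta^{-D}}=\mu^{-1}\max\{\rho,\rho^{-\kappa}\}$, the upper bound follows.

In Theorem~\ref{th:starve}, the same formula gives $\Lambda_h\asymp\mu^{-1}\rho^{1-\theta^{-h}}$. Its hypothesis therefore holds when $\rho$ is below some constant $\rho_0\in(0,1)$, and then $T(\mu)\ge c\mu^{-1}\rho^{-\kappa}$. For $\rho\ge\rho_0$, Theorem~\ref{th:dither} gives $T(\mu)\ge c\mu^{-1}\max\{1,\rho\}$, which has the required order.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
As $\mu$ ranges over $[\mu_0,\frac12]$, $\rho$ ranges over an interval $[s/\Gamma,s]$ with $\Gamma=(2\mu_0)^{-|1-\ps/p|}$. Varying $C$ produces every $s>0$. By Theorem~\ref{th:poly}, the supremum has order $\max\{s,(\Gamma/s)^\kappa\}$. Its minimum over $s$ is $\Gamma^{\kappa/(1+\kappa)}=\Gamma^{1-\theta^D}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:log}}]
Recall that $m=C^2\mu^{-2/p}$ and $\varphi^{-1}(L)=e^{L/m}$. For $h\ge2$ we have $L_{h-1}\ge\nu$, so for small $\mu$,
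\begin{equation}\label{eq:exp}
L_h\le A\big(2L_{h-1}+e^{L_{h-1}/m}\big)\le e^{L_{h-1}}.
\end{equation}

(iii) Let $\sigma=\mu^{-(1-2/p)}$, so that $1/(\mu m)\asymp\sigma$. Then $L_1\le e^{A\sigma}$, and \eqref{eq:exp} gives the upper bound. Also $\log\Lambda_1\asymp\sigma$, so $\Lambda_1$ exceeds any fixed power of $1/\mu$ for small $\mu$. Thus Theorem~\ref{th:starve} applies, and for $h\ge2$,
\[
\log\Lambda_h^{1/2}=\frac{c\Lambda_{h-1}}{2m}\ge\Lambda_{h-1}^{1/2}.
\]
It follows that $\Lambda_D\ge\exp^{(D-1)}(\Lambda_1^{1/2})\ge\exp^{(D)}(c\sigma)$.

(ii) Here $\mu m\ge C^2$, so $\varphi^{-1}(A/\mu)$ is bounded. Hence $L_1\le Am\log m$ and $L_2\le m^A$. Apply \eqref{eq:exp} to the remaining levels.

(i) The lower bound is Theorem~\ref{th:dither}. For the upper bound we return to the proof of Theorem~\ref{th:upper}. We have $\lambda'\le A\nu$, $\varphi^{-1}(\lambda')\le A$ and $\lambda_1\le A\nu$. By \eqref{eq:nlarge}, this settles the case $d=1$. For $d=2$, it suffices to prove \eqref{eq:envelope} at the root with $A\nu$ in place of $\lambda_2$. We claim that on $G$,
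\begin{equation}\label{eq:optimism}
1-x_{v_1}(k)^{1/p}\le3\eps+\sqrt{\varphi(t)/k}\qquad\text{for }t\ge m\text{ and }1\le k\le t .
\end{equation}
Given this claim, $\max_{t\le n}t\,w_{v_2}(t)\le3\eps n+m$. Since $4Kp\eps\le\eps_2$, Lemma~\ref{lem:prop} then gives the required bound.

The claim is trivial for $k\le\varphi(t)$, so let $k>\varphi(t)\ge\nu$. Since $\lambda_0\le Am$, for small $\mu$ we have $\eps\nu\ge\lambda_0+2$ and $\varphi(\eps\nu-1)\ge\lambda_0$. Let $j$ be the sibling of $v_0$, and let $k_*$ and $k_j$ be the counts of $v_0$ and $j$ after $k$ visits to $v_1$. By concavity,
\[
k\big(1-x_{v_1}(k)^{1/p}\big)\le k_*\big(1-x_{v_0}(k_*)^{1/p}\big)+k_j\big(1-x_j(k_j)^{1/p}\big).
\]
The first term is at most $\eps k+\lambda_0$, by \eqref{eq:elem} and \eqref{eq:good}. If $k_j\le\eps k$, the second term is at most $\eps k$. Otherwise, $j$ was last selected with $i=k_j-1\ge\eps\nu-1$ visits, when $v_1$ had $s\in[i,t]$ visits. By \eqref{eq:wsmall}, the index of $v_0$ was then at least $1-\eps$. Hence
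\[
i\big(1-x_j(i)^{1/p}\big)\le\eps i+\sqrt{\varphi(s)\,i}\le\eps k+\sqrt{\varphi(t)\,k}.
\]
The quantity $i\,x_j(i)^{1/p}=i^{1-1/p}(S_j(i)/\mu)^{1/p}$ is nondecreasing in $i$. So in either case the second term is at most $1+\eps k+\sqrt{\varphi(t)k}$. Adding the two terms and using $\lambda_0+1\le\eps k$ proves \eqref{eq:optimism}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:rate}}]
Let $\beta=1/p=b-a\le\frac12$. We prove by induction on the height of $v$ that, for every $q\ge1$ and $n\ge1$,
\begin{equation}\label{eq:moments}
\|R_v(n)\|_q\le A_q\,(\mu_vn)^{1-\beta}.
\end{equation}
Here $\|\cdot\|_q$ is the $L^q$ norm, and $A_q$ depends only on $q,K,a,b,C$ and the height. Put $u=\mu_vn$. Since $R_v(n)\le u$, we may assume $u>1$.

\emph{Regions.} Lemma~\ref{lem:conc} with $\eps=u^{-1/2}$ gives $\Pr(R_v(n)\ge(1+s)\sqrt u)\le e^{-s}$ for $s>0$. As $\sqrt u\le u^{1-\beta}$, \eqref{eq:moments} follows.

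\emph{Chance nodes.} Let $N_j(k)$ be the number of the first $k$ visits that go to child $j$, and let $W(k)=\sum_j\mu_jN_j(k)$. Then
\[
R_v(n)\le\max_{k\le n}\big(\mu_vk-W(k)\big)+\sum_jR_j(N_j(n)).
\]
The increments of $W$ are i.i.d.\ in $[0,1]$ with mean $\mu_v$. So the first term is bounded as for a region, and Lemma~\ref{lem:conc} with $\eps=1$ gives $\|W(n)\|_q\le A_qu$. The count $N_j(n)$ is independent of the process $R_j$, and $\mu_jN_j(n)\le W(n)$. Conditioning on $N_j(n)$ and using the induction hypothesis,
\[
\|R_j(N_j(n))\|_q\le A_q\|W(n)^{1-\beta}\|_q\le A_qu^{1-\beta}.
\]

\emph{Decision nodes.} We apply Lemma~\ref{lem:prop} to the subtree of $v$, writing $\mu$ for $\mu_v$. Its proof is unaffected by chance nodes below $v$. We use a peeling argument, as in \cite{moss}. Let $*$ be an optimal child, let $\xi=a/4$, and put
\[
Z=\max_{1\le k\le n}\frac{R_*(k)}{(\mu k)^{1-\beta}}\Big(\frac kn\Big)^{\xi}.
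\]
If $2^{-i-1}n<k\le2^{-i}n$, then $k\le k_i<2k$, where $k_i=\lfloor2^{-i}n\rfloor$. Since $R_*$ is nondecreasing,
\[
Z\le2\sum_{i\ge0:\,k_i\ge1}2^{-i\xi}\,\frac{R_*(k_i)}{(\mu k_i)^{1-\beta}} .
\]
By the induction hypothesis, every moment of $Z$ is bounded independently of $n$ and $\mu$.

For $1\le k\le t\le n$, write $s=t/k$ and $Z_t=Z(n/t)^\xi$. Because $1/p=b-a$, the bonus in \eqref{eq:index} equals $C(\mu t)^{-\beta}s^b$. By \eqref{eq:elem}, $1-x_*(k)^{1/p}\le R_*(k)/(\mu k)$, and so
\[
1-x_*(k)^{1/p}-\big(\varphi(t)/k\big)^b\le(\mu t)^{-\beta}\big(Z_ts^{\beta+\xi}-Cs^b\big).
\]
The right side is positive only if $s^{a-\xi}<Z_t/C$. In that case $Z_ts^{\beta+\xi}\le C(Z_t/C)^r$, where $r=b/(a-\xi)$. Since $\xi r=b/3<1-\beta$,
\[
\mu t\,w_v(t)\le C(Z/C)^r\,u^{1-\beta}(t/n)^{1-\beta-\xi r}\le C(Z/C)^r\,u^{1-\beta}.
\]
Also $\mu\varphi(n)^bn^{1-b}=Cu^{1-\beta}$ and $\mu\le u^{1-\beta}$. Lemma~\ref{lem:prop} yields
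\[
R_v(n)\le K\big(1+pC+pC(Z/C)^r\big)\,u^{1-\beta}.
\]
The bound on $\|Z\|_{qr}$ completes the induction.

\emph{The two errors.} By \eqref{eq:onesided}, the value error is at most $2\E R_{\rm root}(n)/n$. A simulation through child $j$ of the root has conditional mean payoff at most $\mu_j$. Therefore $\E\sum_jn_j(\mu-\mu_j)\le\E R_{\rm root}(n)$. The most visited child has at least $n/K$ visits, so $\E[\mu-\mu_{\tilde\jmath_n}]\le K\E R_{\rm root}(n)/n$. Now apply \eqref{eq:moments} with $q=1$.

\emph{The converse.} This is the usual two-point argument. Let $\Delta=\frac12\sqrt{\mu/n}\le\mu/2$. Consider two regions with means $(\mu,\mu-\Delta)$, and the instance with these means exchanged. Bernoulli laws satisfy $\mathrm{KL}(x,y)\le(x-y)^2/(y(1-y))$, so each sample contributes at most $4\Delta^2/\mu=1/n$ to the divergence. By the chain rule, the laws $P$ and $P'$ of the two runs have $\mathrm{KL}(P,P')\le1$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls} states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$. So on one of the instances the recommendation is wrong with probability at least $1/(4e)$, and the action error is at least $\Delta/(4e)$.
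\end{proof}

\end{document}
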